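# An elementary proof of the Gumbel limit for structural break tests in stochastic time series regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Podder and Deb (2024) test for a break in the conditional mean or variance of a time series by comparing kernel estimates from two halves of the sample. Their main result is a Gumbel limit for the largest difference on a grid, derived from a moderate deviation theorem for multivariate martingales. We prove it from the one-dimensional Berry–Esseen inequality and a one-step recursion. The proof covers both tests, keeps the original grid, allows short- and long-range dependent covariates, and includes the estimation of all normalizing quantities. Our bandwidth and smoothness conditions are weaker than the original ones. The printed statements need corrected normalizations and an explicit moment condition. We supply both, and show that our moment exponents cannot be lowered.

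## 1. Introduction

A structural break in a regression relationship can be detected by estimating the curve on two segments of the data and measuring the largest gap between the estimates. Roy, Podder and Deb (2024), hereafter RPD, developed this approach for the conditional mean and variance of a time series. Their critical values rest on a Gumbel limit under the null hypothesis, stated in their Theorem 3 for the mean and in its companion, Theorem 4, for the variance.

Such limits are usually obtained from deep approximation results. For independent data, Bickel and Rosenblatt (1973) and Johnston (1982) relied on strong approximation. The closest work is that of Zhao and Wu (2008), who proved one-sample limits on a grid for dependent covariates. Their main tool is the martingale moderate deviation theorem of Grama and Haeusler (2006). RPD follow this route: for every $k$ they estimate the quadratic characteristic matrix of a $k$-dimensional martingale, deduce the probability of $k$ simultaneous exceedances, and finish by inclusion and exclusion. Liu and Wu (2010) treated the supremum over a whole interval by a blocking argument, under different dependence conditions. More recently, Li, Chen, Kim and Zhou (2022) conditioned on the covariates and applied a high-dimensional Gaussian approximation, while Neumeyer, Rabe and Trabs (2025) used a Gaussian coupling for suprema to study histogram estimators.

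We show that the theorems of RPD need none of these tools. Given the covariates, the statistic is essentially a maximum of about $1/b_n$ sums, each with about $nb_n$ independent terms, where $b_n$ is the bandwidth. The Berry–Esseen errors of all the sums add up to $O((nb_n^3)^{-1/2})$, which the bandwidth condition already sends to zero. Only neighbouring sums are dependent, and a joint exceedance by two neighbours forces their sum or their difference to be large. This is again a one-dimensional event. All remainders are handled by moment bounds of order at most two, without exponential inequalities or chaining.

Several ingredients have precedents. Dörr and Kahle (2022, Theorem 5.1) derived a Gumbel limit from the Berry–Esseen bound for moderately many independent copies of a statistic. The principle that extremes of an $m$-dependent sequence behave as under independence when close exceedances are rare is due to Watson (1954). The cancellation of smoothing bias between two samples is familiar from curve comparison; see Young and Bowman (1995). Our contribution is to combine these ideas into a short and complete proof.

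Section 2 sets out the model, Section 3 states the results and relates them to the printed versions, and Section 4 comments on their scope. The proofs are in the supplementary material that follows the references.

## 2. Mathematical framework

**Notations.** We write $\|\cdot\|_2$ for the $\mathcal L^2$ norm of a random variable, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\bar\Phi=1-\Phi$ for the standard normal tail. The closed $\delta$-neighbourhood of a set $S$ is $S(\delta)$. The positive constants $c$ and $C$ are nonrandom, do not depend on $n$, and may change from line to line.

Let $\mathcal T_1=\{1,\dots,n\}$ and $\mathcal T_2=\{n+1,\dots,2n\}$. We observe $(X_t,Y_t)$, where
$$
Y_t=\mu_i(X_t)+e_t,\qquad e_t=\sigma_i(X_t)\epsilon_t,\qquad t\in\mathcal T_i .
$$
The two halves are compared on an interval $\mathcal X=[\Lambda_1,\Lambda_2]$.

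**Assumption 1.** The $\epsilon_t$ are iid with mean zero and variance one, and the sequences $\{\epsilon_t\}$ and $\{X_t\}$ are independent.

**Assumption 2.** We have $X_t=G(\dots,\eta_{t-1},\eta_t)$ for a measurable $G$ and iid $\eta_t$. Given $\mathcal F_{t-1}=\sigma(\eta_s:s<t)$, the variable $X_t$ has a differentiable density $f_t$. Its marginal density is $f$.

With $\mathcal P_k=E(\cdot\mid\mathcal F_k)-E(\cdot\mid\mathcal F_{k-1})$, dependence is measured by
$$
\theta_t=\sup_y\|\mathcal P_0f_t(y)\|_2+\sup_y\|\mathcal P_0f_t'(y)\|_2,\qquad
\Theta_k=\sum_{t=1}^k\theta_t,\qquad
\Xi_n=n\Theta_{2n}^2+\sum_{k\ge n}(\Theta_{n+k}-\Theta_k)^2 .
$$
The long-range dependent case $\Theta_\infty=\infty$ is allowed.

**Assumption 3.** For some $\delta>0$, the functions $f,\mu_i,\sigma_i$ are twice continuously differentiable on $\mathcal X(\delta)$, and $f,\sigma_i$ are positive on $\mathcal X$.

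**Assumption 4.** The kernel $K$ is symmetric and Lipschitz, vanishes outside $[-1,1]$, and integrates to one.

These are the assumptions of RPD, with two derivatives in place of four. RPD also require $X_t\in\mathcal X$ almost surely. That is incompatible with a density that is continuous and positive at $\Lambda_1$, so we drop it.

## 3. Theory

### 3.1. The estimates

Write $b=b_n$. The jackknife kernel $K^*(u)=2K(u)-K(u/\sqrt2)/\sqrt2$ integrates to one and vanishes outside $[-\sqrt2,\sqrt2]$. Put $\phi=\int (K^*)^2$. For $t\in\mathcal T_i$, let
$$
K_t(x)=K\Big(\frac{x-X_t}{b}\Big),\qquad w_t(x)=\frac{K_t(x)}{\sum_{s\in\mathcal T_i}K_s(x)},
$$
and define $K_t^*$ and $w_t^*$ in the same way from $K^*$. The estimates on $\mathcal T_i$ are
$$
\hat\mu_i^*(x)=\sum_{\mathcal T_i}w_t^*(x)Y_t,\qquad
\hat\sigma_i^2(x)=\sum_{\mathcal T_i}w_t(x)\hat e_t^2,\qquad
\hat\sigma_i^{*2}(x)=\sum_{\mathcal T_i}w_t^*(x)\hat e_t^2,
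$$
where $\hat e_t=Y_t-\hat\mu_i^*(X_t)$. Set $\hat f=(2nb)^{-1}\sum_{t\le 2n}K_t$ and $\hat\sigma^2=(\hat\sigma_1^2+\hat\sigma_2^2)/2$. The constant $\nu=E\epsilon_0^4-1$ is estimated by
$$
\hat\nu=\frac1{n_0}\sum_{i=1}^2\ \sum_{t\in\mathcal T_i:\,X_t\in\mathcal X}\frac{\hat e_t^4}{\hat\sigma_i^{*4}(X_t)}-1,\qquad n_0=\#\{t\le 2n:X_t\in\mathcal X\}.
$$

### 3.2. Tests for the presence of a structural break

The grid is $\Pi_n=\{\Lambda_1+2jb:0\le j<m\}$, where $m=\lceil(\Lambda_2-\Lambda_1)/(2b)\rceil$. The statistics are
$$
T(\mu)=\max_{x\in\Pi_n}\sqrt{\frac{nb\hat f(x)}{2\phi\,\hat\sigma^2(x)}}\ \big|\hat\mu_1^*(x)-\hat\mu_2^*(x)\big|,
$$
$$
T(\sigma)=\max_{x\in\Pi_n}\sqrt{\frac{nb\hat f(x)}{\phi\,\hat\nu\,\{\hat\sigma_1^{*4}(x)+\hat\sigma_2^{*4}(x)\}}}\ \big|\hat\sigma_1^{*2}(x)-\hat\sigma_2^{*2}(x)\big|,
$$
each set to $\infty$ when undefined. Let
$$
\mathcal B_m(z)=\sqrt{2\log m}+\frac{z-\frac12\log\log m-\log(2\sqrt\pi)}{\sqrt{2\log m}},
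$$
and consider the bandwidth condition
$$
nb^9\log n+\frac{(\log n)^3}{nb^3}+\frac{\Xi_nb^3\log n}{n}\longrightarrow0. \tag{1}
$$

**Theorem 1.** *Suppose that Assumptions 1–4 and (1) hold, and that $E|\epsilon_0|^3<\infty$. If $\mu_1=\mu_2=\mu$ and $\sigma_1=\sigma_2=\sigma$, then for every $z\in\mathbb R$,*
$$
P\{T(\mu)\le\mathcal B_m(z)\}\to e^{-2e^{-z}}.
$$
*The same holds if $\hat f$ and $\hat\sigma^2$ are replaced by any estimates whose errors are $o_P(1/\log n)$ uniformly on $\Pi_n$.*

**Theorem 2.** *Suppose that Assumptions 1–4 and (1) hold, that $nb^4\to\infty$, and that $E|\epsilon_0|^{16/3}<\infty$ and $\nu>0$. If $\sigma_1=\sigma_2=\sigma$, then, whether or not $\mu_1=\mu_2$, for every $z\in\mathbb R$,*
$$
P\{T(\sigma)\le\mathcal B_m(z)\}\to e^{-2e^{-z}}.
$$

Either test therefore has asymptotic level $\alpha$ if it rejects above $\mathcal B_m(z_\alpha)$, where $z_\alpha=-\log\{-\frac12\log(1-\alpha)\}$.

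These are Theorems 3 and 4 of RPD. Their bandwidth conditions imply ours, and their requirement $\Xi_n(\log n)^2/(n^2b^{4/3})\to0$ is not needed. The printed statements need four corrections, which are justified in Section S3.

1. The printed $\mathcal B_m(z)$ confuses its two arguments and omits the factor $\frac12$. We use equation (3.4) of Zhao and Wu (2008).
2. Each half has its own denominator. This agrees with RPD's proof of their Theorem 1, although their main text displays a pooled denominator.
3. The factor $2$ in $T(\mu)$ appears in their Theorem 1 but is missing from their Theorem 3. In $T(\sigma)$, the factor $\nu(\sigma_1^4+\sigma_2^4)$ replaces the printed $\nu^2(\sigma_1^2+\sigma_2^2)$.
4. Their Assumption 1 mentions two and four moments of $\epsilon_0$. Their proofs go through their Lemma 3, which requires three and six, as do Zhao and Wu (2008). We require three and $16/3$.

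Our exponents match the condition in Liu and Wu (2010, Proposition 2.1) at the smallest permitted bandwidths. They cannot be improved.

**Proposition 1.** *Theorem 1 fails if the moment exponent $3$ is replaced by a smaller number, and Theorem 2 fails if $16/3$ is. This remains so under the bandwidth conditions of RPD.*

Our proof also closes a gap. RPD take the quadratic characteristic matrix to be diagonal because $K$ vanishes outside $[-1,1]$. The statistics use $K^*$, however, and its windows at adjacent grid points overlap. Zhao and Wu avoid the overlap by widening the grid, whereas Lemma 1 below allows it.

## 4. Concluding remarks

The proof separates the two sources of randomness. Dependence in the covariates enters through one uniform law of large numbers, and the Gumbel limit comes from the independent errors alone.

The separation uses the independence of $\{\epsilon_t\}$ and $\{X_t\}$, which is Assumption 1 of RPD. That assumption excludes the autoregressive case $X_t=Y_{t-1}$, although RPD list it among their examples. The martingale method of Zhao and Wu (2008) permits such feedback, and we make no claim about that setting.

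---

# Supplementary materials

## S1. A note on the bandwidth condition

The proofs involve three rates:
$$
r=\frac1{b\sqrt n}+\frac{\sqrt{\Xi_n}}n,\qquad d=b+r,\qquad \gamma=(nb\log n)^{-1/2}.
$$
Condition (1), which is assumed from now on, gives
$$
br+b^4+\frac1{nb^2}=o(\gamma),\qquad d+\gamma=o(1/\log n). \tag{S1}
$$
Indeed, $b=o(n^{-1/9})$ and
$$
\Big(\frac{br}\gamma\Big)^2\le2b\log n+\frac{2\Xi_nb^3\log n}n,\qquad
\Big(\frac{b^4}\gamma\Big)^2=nb^9\log n,\qquad
\Big(\frac1{nb^2\gamma}\Big)^2=\frac{\log n}{nb^3}.
$$
This proves the first claim. The second follows because $r+\gamma=o(\gamma/b)$ and $\gamma/b=(nb^3\log n)^{-1/2}=o(1/\log n)$.

## S2. Proofs

We quote two classical inequalities for finitely many independent centred real variables $Z_t$. The first is the Berry–Esseen inequality (Petrov, 1975, Chapter V): if $\sum EZ_t^2=1$ and $2<p\le3$, then
$$
\sup_y\Big|P\Big(\sum Z_t\le y\Big)-\Phi(y)\Big|\le C\sum E|Z_t|^p. \tag{S2}
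$$
The second is needed only for the estimated normalizations (von Bahr and Esseen, 1965, Theorem 2):
$$
E\Big|\sum Z_t\Big|^q\le2\sum E|Z_t|^q,\qquad1\le q\le2. \tag{S3}
$$

The first lemma contains the whole extreme value argument.

**Lemma 1.** *Let $\xi=(\xi_1,\dots,\xi_{2n})$ have iid coordinates from a fixed law with mean zero, variance one and a finite absolute moment of order $p\in(2,3]$. Let $m\to\infty$ and $m\kappa_n^{p-2}\to0$. Suppose that $a_1,\dots,a_m$ are nonrandom unit vectors such that*

1. *every coordinate is at most $\kappa_n$ in absolute value;*
2. *$a_j$ and $a_k$ have disjoint supports when $|j-k|\ge2$;*
3. *$|\langle a_j,a_{j+1}\rangle|\le2/3$.*

*Then $P\{\max_j|\langle a_j,\xi\rangle|\le\mathcal B_m(z)\}\to e^{-2e^{-z}}$, uniformly over such vectors.*

**Proof.** Put $u=\mathcal B_m(z)$, $\lambda=2e^{-z}$ and $A_j=\{|\langle a_j,\xi\rangle|>u\}$. All error terms below are uniform in $j$ and in the vectors.

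For a unit vector $a$ with coordinates bounded by $3\kappa_n$, the right side of (S2) for $\langle a,\xi\rangle$ is at most $C\kappa_n^{p-2}=o(1/m)$. Since $2\bar\Phi(u)\sim2e^{-u^2/2}/(u\sqrt{2\pi})\sim\lambda/m$, we get
$$
P(A_j)=\lambda/m+o(1/m).
$$
On $A_{j-1}\cap A_j$, one of the two numbers $|\langle a_{j-1}\pm a_j,\xi\rangle|$ exceeds $2u$. Both vectors $a_{j-1}\pm a_j$ have squared length in $[2/3,10/3]$. Applying the same bound after normalizing them gives
$$
P(A_{j-1}\cap A_j)\le4\bar\Phi\big(u\sqrt{6/5}\big)+o(1/m)=o(1/m).
$$

Let $N_j$ be the event that none of $A_1,\dots,A_j$ occurs, and let $\pi_j=P(N_j)$, with $\pi_0=\pi_{-1}=1$. By condition 2, $A_j$ is independent of $N_{j-2}$. Also $0\le\pi_{j-2}-\pi_{j-1}\le C/m$. Hence
$$
\pi_{j-1}-\pi_j=P(A_j\cap N_{j-1})=P(A_j)\,\pi_{j-2}+o(1/m)=\frac\lambda m\,\pi_{j-1}+o(1/m).
$$
Iterating, $\pi_m=(1-\lambda/m)^m+o(1)\to e^{-\lambda}$. ∎

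Next we control the covariates. Shrink $\delta$ so that $f$ and $\sigma_i$ are positive on $J=\mathcal X(\delta)$. Put $I=\mathcal X(\delta/2)$, and take $n$ so large that $2b\le\delta/2$. Only the joint law of $\{X_t\}$ and $\{\epsilon_t\}$ matters, so we may take $\{\epsilon_t\}$ independent of $\{\eta_t\}$. The treatment of the conditional densities in the next proof follows Wu (2003) and Liu and Wu (2010, Lemma 4.1).

**Lemma 2.** *Let $H=H_n$ be measurable on $I\times\mathbb R$, bounded by $C$, Lipschitz in its first argument with constant $C/b$, and such that $H(x,y)=0$ for $|x-y|>2b$. Let $\zeta_t\in\mathcal L^2$ be a fixed function of $\epsilon_t$. Then, for $i=1,2$,*
$$
\sup_{x\in I}\Big|\frac1{nb}\sum_{\mathcal T_i}\big\{H(x,X_t)\zeta_t-E[H(x,X_t)\zeta_t]\big\}\Big|=O_P(r).
$$

**Proof.** If $g$ is absolutely continuous on a compact interval $U$ of length at least $\ell$, then
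$$
\sup_Ug^2\le\int_U\big(2\ell^{-1}g^2+\ell\,g'^2\big). \tag{S4}
$$
To see this, average $g(x)^2\le g(y)^2+\int_U2|gg'|$ over $y\in U$ and use $2|gg'|\le\ell^{-1}g^2+\ell g'^2$.

By stationarity we may take $i=1$. Let $\mathcal G_t=\sigma(\eta_s,\epsilon_s:s\le t)$ and $F=\sum_{t=1}^nf_t$. The centred sum equals $M(x)+E(\zeta_0)N(x)$, where
$$
M(x)=\sum_{t=1}^n\big\{H(x,X_t)\zeta_t-E[H(x,X_t)\zeta_t\mid\mathcal G_{t-1}]\big\},\qquad
N(x)=\int H(x,y)\{F(y)-EF(y)\}\,dy .
$$

The function $M$ is Lipschitz. By Fubini's theorem, $M'$ is almost everywhere the same sum with $\partial_xH$ in place of $H$. Martingale differences are orthogonal and $P(|X_t-x|\le2b)\le Cb$, so $EM(x)^2\le Cnb$ and $EM'(x)^2\le Cn/b$. Now (S4) with $\ell=b$ gives $E\sup_IM^2\le Cn$.

The projections $\mathcal P_k$ are orthogonal too. Moreover, $\|\mathcal P_kf_t(y)\|_2\le\theta_{t-k}$ for $k<t$, and $\mathcal P_kf_t(y)=0$ otherwise. Therefore
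$$
\operatorname{Var}F(y)=\sum_{k<n}\|\mathcal P_kF(y)\|_2^2\le\sum_{k=1}^n\Theta_k^2+\sum_{k\ge1}(\Theta_{n+k}-\Theta_k)^2\le2\Xi_n,
$$
and likewise $\operatorname{Var}F'(y)\le2\Xi_n$. Let $Q=F-\tilde F$, where $\tilde F$ is an independent copy of $F$. Then $EQ(y)^2$ and $EQ'(y)^2$ are at most $4\Xi_n$. Almost surely $Q$ is differentiable with square integrable derivative on $J$, hence absolutely continuous there. Jensen's inequality and (S4) with $\ell=\delta$ give
$$
E\sup_IN^2\le Cb^2\,E\sup_JQ^2\le Cb^2\Xi_n .
$$
The centred sum is thus uniformly $O_P(\sqrt n+b\sqrt{\Xi_n})=O_P(nbr)$. ∎

We record three consequences, all uniform in $x\in I$. First, let $L$ be Lipschitz and zero outside $[-2,2]$, and let $h$ be Lipschitz on $J$. Lemma 2 and a change of variables in the expectation give
$$
\frac1{nb}\sum_{\mathcal T_i}L\Big(\frac{x-X_t}b\Big)h(X_t)\zeta_t=f(x)h(x)E(\zeta_0)\int L+O_P(d). \tag{S5}
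$$

Second, take $h=\zeta_t=1$ and $L=K,K^*,|K|,|K^*|$. There are events $\Omega_n$, determined by the covariates and with $P(\Omega_n)\to1$, on which
$$
\max_t|w_t(x)|\le\frac C{nb},\qquad\sum_t|w_t(x)|\le C,\qquad\text{and the same holds for }w_t^*. \tag{S6}
$$

Third, let $g$ be twice continuously differentiable on $J$. Apply Lemma 2 with $\zeta_t=1$ to $K^*((x-y)/b)\{g(y)-g(x)\}/b$ and to $K^*((x-y)/b)$, and take the ratio. This gives
$$
\sum_{\mathcal T_i}w_t^*(x)g(X_t)=g(x)+\rho_g(x)+O_P(br),\qquad
\rho_g(x)=\frac{E[K_0^*(x)\{g(X_0)-g(x)\}]}{EK_0^*(x)}. \tag{S7}
$$
The bias $\rho_g$ is the same for both halves, and it is $O(b^2)$ because $\int uK^*(u)\,du=0$.

The next lemma serves both tests. Let $\chi_t=1$ on $\mathcal T_1$ and $\chi_t=-1$ on $\mathcal T_2$.

**Lemma 3.** *Let $g$ and $v>0$ be twice continuously differentiable on $J$. Let $\xi_t$ be a fixed function of $\epsilon_t$ with mean zero, variance one and a finite absolute moment of order $p\in(2,3]$, and suppose that $n^{p-2}b^p\to\infty$. Put*
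$$
D(x)=\sum_{t=1}^{2n}\chi_tw_t^*(x)\{g(X_t)+v(X_t)\xi_t\},\qquad V(x)=\frac{2\phi\,v(x)^2}{nbf(x)}.
$$
*If $\hat D=D+o_P(\gamma)$ and $\hat V/V=1+o_P(1/\log n)$ uniformly on $\Pi_n$, then*
$$
P\Big\{\max_{\Pi_n}|\hat D|/\sqrt{\hat V}\le\mathcal B_m(z)\Big\}\to e^{-2e^{-z}}.
$$

**Proof.** By (S7), the contributions of $g$ from the two halves cancel up to $O_P(br)=o_P(\gamma)$. So $\hat D(x)=\langle k(x),\xi\rangle+o_P(\gamma)$, where, by (S5) and uniformly in $t$ and $x$,
$$
k_t(x)=\chi_tw_t^*(x)v(X_t)=\frac{\chi_tK_t^*(x)v(x)}{nbf(x)}\{1+O_P(d)\}.
$$
Let $a(x)=k(x)/|k(x)|$. Using (S5) with $L(u)=K^*(u)^2$ and with $L(u)=|K^*(u)K^*(u+2)|$, we obtain
$$
|k(x)|^2=V(x)\{1+O_P(d)\},\qquad
|\langle a(x),a(x+2b)\rangle|\le\frac1\phi\int|K^*(u)K^*(u+2)|\,du+O_P(d).
$$
The last integrand vanishes outside $(-2,0)$, so its integral is at most $\frac12\int_{-2}^0\{K^*(u)^2+K^*(u+2)^2\}\,du=\phi/2$.

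It follows that, with probability tending to one, the vectors $a(x)$, $x\in\Pi_n$, satisfy condition 3 of Lemma 1, and condition 1 with $\kappa_n=C(nb)^{-1/2}$. Here $m\kappa_n^{p-2}\le C(n^{p-2}b^p)^{-1/2}\to0$. Condition 2 holds because non-adjacent grid points are at least $4b>2\sqrt2\,b$ apart.

These vectors depend only on the covariates, which are independent of $\xi$. Apply Lemma 1 conditionally and integrate. For $S_n=\max_{x\in\Pi_n}|\langle a(x),\xi\rangle|$ this yields
$$
P\big\{\sqrt{2\log m}\,(S_n-\mathcal B_m(0))\le z\big\}\to e^{-2e^{-z}}.
$$
Since $m\le n$ eventually, $S_n=O_P(\sqrt{\log n})$. By (S1),
$$
\max_{\Pi_n}|\hat D|/\sqrt{\hat V}=S_n\{1+o_P(1/\log n)\}+o_P(\gamma\sqrt{nb})=S_n+o_P(1/\sqrt{\log n}),
$$
and Slutsky's theorem completes the proof. ∎

It remains to deal with the residuals. That estimating the mean has a negligible effect on variance estimation is a known phenomenon (Hall and Carroll, 1989; Fan and Yao, 1998; Zhao and Wu, 2008). On the grid it follows from Markov's inequality and needs only two moments of $\epsilon_0$.

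**Lemma 4.** *With $\omega_t=w_t(x)$ or $\omega_t=w_t^*(x)$, and for $i=1,2$,*
$$
\max_{x\in\Pi_n}\Big|\sum_{\mathcal T_i}\omega_t(\hat e_t^2-e_t^2)\Big|=o_P(\gamma).
$$

**Proof.** All indices run over $\mathcal T_i$, and only those $t$ with $X_t\in I$ contribute. Put $W_{ts}=w_s^*(X_t)$. Then $\hat e_t=e_t-R_t-U_t$, where
$$
R_t=\sum_sW_{ts}\{\mu_i(X_s)-\mu_i(X_t)\},\qquad U_t=\sum_sW_{ts}e_s .
$$
Consequently,
$$
\frac12\Big|\sum\omega_t(\hat e_t^2-e_t^2)\Big|\le\sum|\omega_t|R_t^2+\Big|\sum\omega_tR_te_t\Big|+\sum|\omega_t|U_t^2+\Big|\sum_{t,s}\omega_tW_{ts}e_te_s\Big| .
$$
By (S6) and (S7), the first term is uniformly $O_P(b^4+b^2r^2)$. For the others, work on $\Omega_n$, condition on the covariates, and use (S6).

Since $|R_t|\le Cb$, the second term has second moment at most $Cb^2\sum\omega_t^2\le Cb/n$. Summing over the $m\le C/b$ grid points shows that its maximum is $O_P(n^{-1/2})=O_P(br)$.

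The third term has mean at most $C\sum_{t,s}|\omega_t|W_{ts}^2\le C/(nb)$. In the fourth, the diagonal part has absolute mean at most $C\sum|\omega_tW_{tt}|\le C/(nb)$, and the off-diagonal part has second moment at most $C\sum_{t,s}\omega_t^2W_{ts}^2\le C/(nb)^2$. Both terms thus have mean at most $C/(nb)$, so their maxima over the grid are $O_P(1/(nb^2))$.

Each of these rates is $o(\gamma)$ by (S1). ∎

**Proof of Theorem 1.** Apply Lemma 3 with $g=\mu$, $v=\sigma$, $\xi_t=\epsilon_t$, $p=3$ and $\hat D=D=\hat\mu_1^*-\hat\mu_2^*$. This proves the limit for any estimates of $f$ and $\sigma^2$ with uniform error $o_P(1/\log n)$ on the grid.

The estimate $\hat f$ qualifies by (S5) and (S1). For $\hat\sigma^2$, Lemma 4 and (S6) give, uniformly on $\Pi_n$,
$$
\hat\sigma_i^2(x)-\sigma^2(x)=\sum_{\mathcal T_i}w_t(x)\sigma^2(X_t)(\epsilon_t^2-1)+O_P(b+\gamma).
$$
On $\Omega_n$, inequality (S3) bounds the conditional absolute moment of order $3/2$ of this sum by $C\sum|w_t(x)|^{3/2}\le C(nb)^{-1/2}$. Adding over the grid gives $C(nb^3)^{-1/2}$. The maximum of the sum is therefore $O_P((nb^3)^{-1/3})$, which is $o_P(1/\log n)$ by (1). The same argument applies to $\hat\sigma_i^{*2}$. ∎

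**Proof of Theorem 2.** Write $e_t^2=g(X_t)+v(X_t)\xi_t$, with $g=\sigma^2$, $v=\sqrt\nu\,\sigma^2$ and $\xi_t=(\epsilon_t^2-1)/\sqrt\nu$. Take $p=8/3$, so that $\xi_t\in\mathcal L^p$ and $n^{p-2}b^p=(nb^4)^{2/3}\to\infty$. By Lemma 4, $\hat D=\hat\sigma_1^{*2}-\hat\sigma_2^{*2}$ equals $D+o_P(\gamma)$ on the grid. To apply Lemma 3, it remains to show that $\hat\sigma_i^{*2}$ and $\hat\nu$ have errors $o_P(1/\log n)$.

By (S5), $\hat\mu_i^*=\mu_i+O_P(d)$ uniformly on $I$. Hence $\hat e_t^2=e_t^2+O_P(d)(1+\epsilon_t^2)$, uniformly over $t$ with $X_t\in I$. Use (S5) again, with $(L,h,\zeta_t)=(K^*,\sigma^2,\epsilon_t^2)$ and with $(|K^*|,1,1+\epsilon_t^2)$. This gives $\hat\sigma_i^{*2}=\sigma^2+O_P(d)$ uniformly on $\mathcal X$, and therefore
$$
\hat e_t^4/\hat\sigma_i^{*4}(X_t)=\epsilon_t^4+O_P(d)(1+\epsilon_t^4)
$$
uniformly over $t\in\mathcal T_i$ with $X_t\in\mathcal X$.

By the ergodic theorem, $n_0/(2n)\to P(X_0\in\mathcal X)>0$. Given the covariates, (S3) with $q=4/3$ shows that the average of $\epsilon_t^4$ over these $n_0$ indices is $\nu+1+O_P(n^{-1/4})$. Thus $\hat\nu=\nu+O_P(d+n^{-1/4})$, and (S1) finishes the proof. ∎

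## S3. Additional analysis of the printed statements

This section is not used in the proofs of the theorems.

Theorem 1 implies that $T(\mu)/\sqrt{2\log m}\to1$ in probability. Omitting the factor $2$ multiplies the statistic by $\sqrt2$, so the probability in the theorem would tend to zero. The same happens if the factor $\frac12$ is omitted from $\mathcal B_m$, because this replaces $z$ by $z-\frac12\log\log m$.

The printed variance statistic is multiplied by $c$ when every $Y_t$ is multiplied by $c$. It therefore cannot have the stated limit for every $\sigma$.

With a pooled denominator, the difference of the mean estimates has numerator $\sum\chi_tK_t^*(x)Y_t$. For iid covariates its variance is asymptotic to $2nb\phi f(x)\{\sigma^2(x)+\mu^2(x)\}$. Dividing by an estimate of $\sigma(x)$ would then fail to standardize it wherever $\mu(x)\ne0$.

**Proof of Proposition 1.** Let the $X_t=\eta_t$ be iid standard normal, so that $\Xi_n=0$. Take $\mu_i=0$, $\sigma_i=1$ and $K(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. Let $\xi_t$ and $p$ be as in the proof of the theorem in question.

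Choose $\epsilon_0$ symmetric, with unit variance and power tails, so that $P(|\xi_0|>y)\sim cy^{-\alpha}$ for some $\alpha\in(2,p)$. With $\alpha$ close to $p$, any prescribed moment of $\epsilon_0$ of order below $3$, respectively $16/3$, is finite. Let $b=n^{-\beta}$, where
$$
\max\{1/9,\ 1-2/\alpha\}<\beta<1-2/p .
$$
The bandwidth conditions of the theorem hold, as do those of RPD. For $y=\sqrt{nb}\,\log n$ we have $nP(|\xi_0|>y)\to\infty$.

Call $t$ *eligible* if $X_t-x\in[1.1b,1.2b]$ for some $x\in\Pi_n$. Each $t$ is eligible with probability at least $c$. So, with probability tending to one, there is a first eligible index $\tau\le2n$ with $|\xi_\tau|>y$. Let $x$ be its grid point. Then $K_\tau(x)=0$ and $|K_\tau^*(x)|\ge c$. In the notation of Lemma 3, it follows that $|a_\tau(x)\xi_\tau|\ge c\log n$ with probability tending to one.

Given $\tau$ and the covariates, the other $\xi_t$ are independent. Each has its original law or that law conditioned on $|\xi_t|\le y$, so it has a bounded second moment and mean $O(1/y)$. Since $|a(x)|=1$ and $\sum_t|a_t(x)|=O_P(\sqrt{nb})$, we get $\sum_{t\ne\tau}a_t(x)\xi_t=O_P(1)$. Hence
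$$
|\hat D(x)|/\sqrt{V(x)}\ge c\log n-O_P(1).
$$

Finally, the estimated variance satisfies $\hat V(x)/V(x)=O_P(1)$. For the mean test this follows from Lemma 4 and $w_\tau(x)=0$. For the variance test it follows from the proof of Theorem 2 with the law of large numbers in place of (S3), which needs only four moments. In both cases the statistic divided by $\sqrt{\log n}$ tends to infinity in probability. The probability that it is at most $\mathcal B_m(z)$ therefore tends to zero for every $z$. ∎
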